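\documentclass[10pt]{amsart}
\usepackage[left=1.25in,right=1.25in,top=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\bPhi}{\mathbf\Phi}

\title[A gradient can be worth $n^{1/6}$ function values]{A gradient can be worth $n^{1/6}$ function values: sparse recovery of high-degree Hermite expansions from independent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $\ell_1$ recovery of $s$-sparse Hermite chaos expansions of degree $n$ in a fixed number $d$ of variables. The data are the derivatives of order at most $r\le d$ at independent random points. With an explicit sampling density and explicit weights, $n^{(d-r)/6}s^{3/2+r/d}+s^{2+r/d}$ points suffice, up to logarithmic factors. This count is also necessary, up to logarithmic factors, when $r\ge1$ and $s\le n^{1/18}$, and when $r=0$ and $s=1$. The lower bound holds for every bounded sampling density with first moment $O(n)$. It applies to $\ell_1$-minimization with monotone doubling weights, and to every decoder that is uniformly stable in the corresponding norm. At fixed sparsity a gradient therefore divides the number of points by $n^{1/6+o(1)}$, although it multiplies the data per point only by $d+1$. In one variable it reduces the dependence on the degree from polynomial to polylogarithmic.
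\end{abstract}

\maketitle

\section{Introduction}

A basic task in uncertainty quantification is to replace an expensive model $f(x)$, with random input $x\in\R^d$, by a cheap surrogate. A polynomial chaos expansion (PCE) does this by writing $f$ in polynomials that are orthogonal for the law of $x$ \cite{XK}. For Gaussian inputs these are the Hermite polynomials.

When the model can be run only a few times and the expansion is sparse, the coefficients can be computed by $\ell_1$-minimization from randomly placed runs \cite{DO}. For Legendre expansions in fixed dimension, Chebyshev sampling recovers $s$ terms from $s$ points up to logarithms \cite{RW,HD}. The guarantees for Hermite expansions deteriorate with the degree $n$. Hampton and Doostan \cite{HD} obtain a bound exponential in $n$ for Gaussian sampling, and $sn^{d/2}$ for uniform sampling on a ball. Classical estimates improve this to $sn^{d/3}$ for their coherence-optimal density. The Christoffel method of Jakeman, Narayan and Zhou \cite{JNZ} has the bound $sn^{2/3}$ for $d=1$.

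Adjoint solvers often deliver $\nabla f$ at little extra cost, and one would like to know how many runs this saves. Peng, Hampton and Doostan \cite{PHD} showed that gradients do not worsen the coherence of Hermite expansions under Gaussian sampling. Xu and Zhou \cite{XZ} studied trigonometric polynomials. Adcock and Sui \cite{AS} obtained a stronger error norm from the same number of points. Guo, Narayan and Zhou \cite{GNZ} gave a general preconditioning framework. They point out that their analysis does not yield an improved recovery parameter, and they suggest that better sampling and preconditioning should exist for unbounded domains and high degree. Their experiments compare $N$ gradient samples with $(d+1)N$ function values, and a count of equations suggests that this is the most one can gain.

The main contribution of this work is to determine the gain for very sparse Hermite expansions sampled at independent points, and to show that it is unbounded in every fixed dimension. Suppose that all derivatives of order at most $r\le d$ are measured, and put
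\begin{equation}\label{eq:Nr}
\cN_r(n,s)=n^{(d-r)/6}s^{3/2+r/d}+s^{2+r/d}.
\end{equation}
Up to logarithms, we prove that $\cN_r(n,s)$ points from an explicit density suffice for weighted $\ell_1$-minimization (Theorem \ref{th:upper}). We also prove that no bounded density with first moment $O(n)$, and no monotone doubling weights, can do better when $r\geq1$ and $s\le n^{1/18}$, or when $r=0$ and $s=1$ (Theorem \ref{th:lower}). For fixed $s$, function values thus need about $n^{d/6}$ points and gradients about $n^{(d-1)/6}$. The second rate is attained by the program of \cite{GNZ} with its own normalization, once the sampling density is changed.

The cause is that a Hermite function has a spike at its turning points and its derivative has none. The effect of such spikes on coherence is known from \cite{BDWZ,JNZ}. Lecu\'e and Mendelson \cite{LM} showed, for matrices with independent heavy-tailed entries, that spiky columns can defeat basis pursuit, and our lower bound is in that spirit. The upper bound uses the criterion of Juditsky and Nemirovski \cite{JN}, with a preconditioner built from the Hermite differential equation.

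Section 2 fixes the setting. Section 3 contains the construction and the main theorems, and Section 4 discusses their scope. Section 5 gives examples and Section 6 concludes. The proofs are in the appendix.

\section{Preliminaries}

\subsection{Hermite chaos expansions}
Let $\rho(x)=\pi^{-d/2}e^{-|x|^2}$; other variances differ by a dilation. Let $\psi_\nu$, $\nu\in\N_0^d$, be the tensor-product Hermite polynomials, orthonormal for $\rho$. We consider
\[
f=\sum_{\nu\in\Lambda}c_\nu\psi_\nu,\qquad \Lambda=\{\nu:|\nu|\le n\},\qquad M=|\Lambda|,
\]
with $n\ge3$, and write $L=\log n$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and on the parameter $B$ of Section \ref{sec:lower}.

The Hermite functions $h_\nu=\psi_\nu\sqrt\rho=\prod_kh_{\nu_k}(x_k)$ are orthonormal in $L^2(\R^d)$. The derivatives of order at most $r$ of $f$ at a point, which we call its $r$-jet, determine those of $f\sqrt\rho$ linearly, and conversely. In one variable,
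\begin{equation}\label{eq:ode}
-h_m''=(E_m-x^2)h_m,\qquad E_m=2m+1 .
\end{equation}
The points $\pm\sqrt{E_m}$ are the turning points. Set
\[
p_m(x)=\big(|E_m-x^2|+E_m^{1/3}\big)^{1/2},\qquad \Theta_m(x)=(x^2-E_m)_+^{3/2}/|x|,\qquad \Theta_m(0)=0.
\]

\begin{lemma}\label{le:env}
There is $\gamma>0$ such that, for every $a\in\N_0$ and all $m$ and $x$,
\begin{equation}\label{eq:env}
|h_m^{(a)}(x)|\le C_a\,p_m(x)^{a-1/2}e^{-\gamma\Theta_m(x)} .
\end{equation}
Moreover $|h_m(\sqrt{E_m})|\gtrsim E_m^{-1/12}$ for large $m$.
\end{lemma}

\begin{proof}
The case $a=0$ is the classical estimate in \cite{AW}, and the last claim follows from \cite[Theorem 8.22.9]{Sz}. We have $|x|\lesssim p_m^3$ and $|\Theta_m'|\le3p_m$. Hence on an interval of length $c/p_m(x)$ around $x$, the function $p_m$ changes by a bounded factor and $\Theta_m$ by a bounded amount. On this interval $|h_m'|\lesssim p_m\sup|h_m|+p_m^{-1}\sup|h_m''|$, which with \eqref{eq:ode} gives the case $a=1$. Differentiating \eqref{eq:ode} gives the others by induction.
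\end{proof}

We often use the weaker decay $e^{-\gamma\Theta_m(x)}\lesssim e^{-cx^2/E_m}$.

\subsection{The compressed sensing approach}
Fix $0\le r\le d$ and points $z^{(1)},\dots,z^{(N)}$. Let $\bPhi_r$ map $c\in\R^\Lambda$ to the $r$-jets of $f$ at these points. For positive weights $w$ put $\|c\|_w=\sum_\nu w_\nu|c_\nu|$, and let $\sigma_s(c)_w$ be the distance in this norm from $c$ to the $s$-sparse vectors. We study
\begin{equation}\label{eq:l1}
\hat c\in\operatorname*{argmin}_{a\in\R^\Lambda}\|a\|_w\quad\text{subject to}\quad\bPhi_ra=\bPhi_rc .
\end{equation}
For $r=1$ this is the program of \cite{GNZ}, with normalizing matrix $\mathbf P=\operatorname{diag}(1/w_\nu)$ and any invertible preconditioner $\mathbf W$. Two choices of weights appear below:
\[
w^\star_\nu=\prod_{k=1}^dE_{\nu_k}^{1/4},\qquad w^h_\nu=(1+|\nu|)^{1/2}.
\]
The second is the Hermite normalization of \cite{PHD,GNZ}. The following form of mutual incoherence is due to \cite{JN}.

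\begin{lemma}\label{le:JN}
Suppose that some matrix $\mathbf Y$ satisfies
\begin{equation}\label{eq:JN}
\frac{w_\nu}{w_\mu}\big|(\mathbf Y\bPhi_r)_{\nu\mu}-\delta_{\nu\mu}\big|\le\frac1{4s}\qquad(\nu,\mu\in\Lambda).
\end{equation}
Then for every $c$, every solution of \eqref{eq:l1} satisfies $\|\hat c-c\|_w\le4\sigma_s(c)_w$.
\end{lemma}

\begin{proof}
Let $u=\hat c-c$, and let $S$ support a best $s$-term approximation of $c$. Since $u=(\mathbf I-\mathbf Y\bPhi_r)u$, we have $\|u_S\|_w\le\|u\|_w/4$. Minimality gives $\|u\|_w\le2\|u_S\|_w+2\sigma_s(c)_w$.
\end{proof}

\section{A derivative enhanced compressed sensing approach}

\subsection{The construction in one variable}
We sample from
\begin{equation}\label{eq:vn}
v_n(x)=\frac{\kappa_n}{(1+|x|)(1+x^2/n)},\qquad \kappa_n\asymp1/L,
\end{equation}
which gives comparable mass to all dyadic scales between $1$ and $\sqrt n$.

Let $F=f\sqrt\rho$, so that $c_m=\int h_mF$. The obvious Monte Carlo estimator of this integral suffers from the spikes of $F$: at its turning point, $h_k$ exceeds its typical size by a factor $k^{1/6}$. We shall use \eqref{eq:ode} to move the estimator from $F$ to $F'$.

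Fix a smooth $\theta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $J_m=\lfloor\frac13\log_2E_m\rfloor$. Put $\theta_0=1$, $\theta_j(x)=\theta(4^j(1-x^2/E_m))$ for $1\le j\le J_m$, and $\theta_j=0$ for $j>J_m$. The functions $\chi_j=\theta_j-\theta_{j+1}$, $j\geq0$, sum to $1$, and they sort the points by their distance to the turning points of $h_m$. Define
\[
D^0_{m,j}F=\frac{\chi_jh_mF}{v_n},\qquad
D^1_{m,j}F=\frac{h_m'\,(\zeta_jF)'}{v_n}\quad\text{with}\quad \zeta_j=\frac{\chi_j}{E_m-x^2}.
\]
The second formula is used for $j<J_m$, where $\zeta_j$ is smooth. For $j\ge J_m$ we set $D^1_{m,j}=D^0_{m,j}$. If $z$ has density $v_n$, integration by parts and \eqref{eq:ode} give
\begin{equation}\label{eq:unbiased}
\E\,D^0_{m,j}F(z)=\E\,D^1_{m,j}F(z)=\int\chi_jh_mF .
\end{equation}
The two estimators have the same mean but very different extreme values.

\begin{lemma}\label{le:1d}
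Let $m,k\le n$, $j\ge0$, $a\in\{0,1\}$ and $t=E_k/E_m$. Put
\[
\tau_0(t)=\min(t^{1/4},t^{-1/4}),\qquad\tau_1(t)=\min(t^{1/4},t^{3/4}).
\]
If $z$ has density $v_n$, then $Z_a=D^a_{m,j}h_k(z)$ satisfies
\[
|\E Z_a|\lesssim\tau_a2^{-j},\qquad
\E Z_a^2\lesssim\tau_a^2L\,2^{aj},\qquad
|Z_a|\lesssim\tau_aL\,2^{(a+1/2)j}n^{(1-a)/6}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:1d}.
\end{proof}

Thus one derivative removes the factor $n^{1/6}$, at the price of a factor $2^j$.

\subsection{Recovery in general dimension}
Data of order $r$ allow us to use $D^1$ in $r$ of the $d$ variables. Choosing those in which the price is lowest gives our first main result.

\begin{theorem}\label{th:upper}
Let $0\le r\le d$, $1\le s\le M$ and $0<\eta<1$. Draw the points independently from $\prod_kv_n(x_k)$. There is $C=C(d)$ such that, in each of the following cases, with probability at least $1-\eta$ every solution of \eqref{eq:l1} satisfies
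\[
\|\hat c-c\|_w\le4\,\sigma_s(c)_w\qquad\text{for all }c\in\R^\Lambda .
\]
\begin{enumerate}
\item[(a)] Either $w=w^\star$, or $r=0$ and $w\equiv1$; and $N\ge C\,\cN_r(n,s)\,L^{4d}\log(n/\eta)$.
\item[(b)] $r=1$, $w=w^h$, and $N\ge C\big(n^{(d-1)/6}s^{5/2}+s^3\big)L^{4d}\log(n/\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}
Fix $B\ge1$. We call a probability density $v$ on $\R^d$ \emph{admissible} if
\[
v\le B\qquad\text{and}\qquad\int|x|\,v(x)\,dx\le Bn .
\]
It may depend on $n$ and need not be a product. We call weights $w:\N_0^d\to(0,\infty)$ \emph{admissible} if they are nondecreasing in each index and $w_{2\nu+(1,\dots,1)}\le Bw_\nu$. We take $B$ large in terms of $d$. Then the Gaussian density, the uniform density on a ball of radius $\asymp\sqrt n$, the Hermite sampling densities of \cite{JNZ} and the density of Theorem \ref{th:upper} are admissible. So are the weights $1$, $w^h$ and $w^\star$.

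\begin{theorem}\label{th:lower}
There is $C_*=C_*(d,B)$ such that the following holds for $n\ge C_*$. Assume that either $1\le r\le d$ and $1\le s\le n^{1/18}$, or $r=0$ and $s=1$. Let $v$ and $w$ be admissible, and draw
\[
N\le\cN_r(n,s)\,L^{-C_*}
\]
independent points from $v$. There is a nonzero $s$-sparse $c\in\R^\Lambda$, not depending on the points drawn, such that with probability at least $1-1/L$ some $c'\in\R^\Lambda$ satisfies
\begin{equation}\label{eq:fake}
\bPhi_rc'=\bPhi_rc,\qquad\|c'\|_w\le\|c\|_w/L .
\end{equation}
On this event $c$ is not a solution of \eqref{eq:l1}. Moreover, no map $\Delta$ satisfies $\|\Delta(\bPhi_ra)-a\|_w\le C_0\,\sigma_s(a)_w$ for all $a\in\R^\Lambda$ with $C_0<L-1$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Let $N_r^*(n,s)$ be the least $N$ for which some admissible $v$ and $w$ make \eqref{eq:l1} recover all $s$-sparse vectors with probability at least $1/2$. The two theorems give the following.

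\begin{corollary}\label{co:main}
Up to factors bounded by a power of $\log n$, we have $N_r^*(n,s)=\cN_r(n,s)$ for $1\le r\le d$ and $s\le n^{1/18}$. For fixed $d$ and $s$, as $n\to\infty$,
\[
N_r^*(n,s)=n^{(d-r)/6+o(1)}\quad(0\le r\le d),\qquad
\frac{N_0^*(n,s)}{N_1^*(n,s)}=n^{1/6+o(1)} .
\]
\end{corollary}

\section{Further discussions}

The gain in Corollary \ref{co:main} has no counterpart for Legendre expansions in fixed dimension. There $s$ function values suffice up to logarithms \cite{RW,HD}, while any method needs at least $s/(d+1)$ gradient samples.

The lower bound concerns independent points. Difference quotients over nearby points approximate derivatives to any accuracy, so a design made of tight clusters can imitate derivative data. Some restriction on the decoder is also needed, because combinatorial search recovers an exactly sparse expansion from $2s$ generic values. The last part of Theorem \ref{th:lower} shows that no such decoder is uniformly stable below the threshold. This includes decoders whose normalization depends on the sample.

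We have not determined the optimal count for $s>n^{1/18}$, nor its dependence on $s$ when $r=0$. Laguerre expansions are not treated.

\section{Examples}

Table \ref{tab} lists the results in one and two variables. In one variable, unweighted $\ell_1$-minimization fails to recover a certain single Hermite polynomial from $n^{1/6}L^{-C_*}$ independent function values, whichever admissible density is used. With $f'$ measured as well, the program of \cite{GNZ} recovers every $s$-sparse expansion from $O(s^3L^5)$ points drawn from \eqref{eq:vn}. These statements are asymptotic in $n$, and we have not optimized the constants or logarithms. We report no numerical experiments.

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
$d$ & data & sufficient & necessary for $s\le n^{1/18}$\\
\midrule
$1$ & $f$ & $n^{1/6}s^{3/2}+s^2$ & $n^{1/6}$\\
$1$ & $f,\ f'$ & $s^3$ & $s^3$\\
$2$ & $f$ & $n^{1/3}s^{3/2}+s^2$ & $n^{1/3}$\\
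$2$ & $f,\ \nabla f$ & $n^{1/6}s^2+s^{5/2}$ & $n^{1/6}s^2$\\
$2$ & $f,\ \nabla f,\ \nabla^2f$ & $s^3$ & $s^3$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Numbers of independent points, up to powers of $\log n$.}\label{tab}
\end{table}

\section{Conclusion}

For Hermite expansions of fixed dimension and sparsity, sampled at independent points from an admissible density, each derivative order up to $d$ lowers the optimal number of points for $\ell_1$ recovery by a factor $n^{1/6+o(1)}$. The value of a gradient is therefore not limited by the number of equations that it adds.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{le:1d}}\label{app:1d}
We may assume $j\le J_m$. Write $E=E_m$, $E_*=\min(E_m,E_k)$ and $I_j=\operatorname{supp}\chi_j$, and put
\[
\beta(x)=1+\big(\sqrt{E_k}/p_k(x)\big)^{1/2},\qquad G(x)=\exp(-cx^2/E_*).
\]
The constant $c>0$ may decrease from one occurrence of $G$ to the next. We use three facts.
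\begin{enumerate}
\item[(i)] $\beta\lesssim E_k^{1/6}$, and $\beta\lesssim1$ unless $E_k/2\le x^2\le2E_k$. Hence $\beta G\lesssim E_*^{1/6}G$.
\item[(ii)] $G/v_n\lesssim L\sqrt{E_*}\,G$.
\item[(iii)] If $j\ge1$, then $I_j$ lies in two intervals of length $O(4^{-j}\sqrt E)$ on which $x^2\asymp E$. On $I_j$, the factor $G$ then absorbs any fixed negative power of $\min(t,1)$.
\end{enumerate}
On $I_j$ we have $2^{-j}\sqrt E\lesssim p_m\lesssim2^{-j}(\sqrt E+|x|)$. For $j<J_m$ we also have $|\zeta_j|\lesssim4^j/E$ and $|\zeta_j'|\lesssim16^jE^{-3/2}$. So \eqref{eq:env} gives
\begin{align*}
|\chi_jh_mh_k|&\lesssim2^{j/2}(EE_k)^{-1/4}\beta G,\\
|\zeta_jh_m'h_k'|&\lesssim2^{3j/2}E^{-3/4}E_k^{1/4}G,\\
|\zeta_j'h_m'h_k|&\lesssim2^{7j/2}E^{-5/4}E_k^{-1/4}\beta G.
\end{align*}
The ratio of the third bound to the second is $4^j(EE_k)^{-1/2}\beta$. For $j=0$ it is absorbed by (i). For $j\ge1$ it is absorbed by (i), (iii) and $4^j\le E^{2/3}$. Since $(EE_k)^{-1/4}=\tau_0E_*^{-1/2}$ and $E^{-3/4}E_k^{1/4}=\tau_1E_*^{-1/2}$, we obtain
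\begin{equation}\label{eq:Z}
v_n|Z_0|\lesssim\tau_0\,2^{j/2}E_*^{-1/2}\beta G\,\mathbf 1_{I_j},\qquad
v_n|Z_1|\lesssim\tau_1\,2^{3j/2}E_*^{-1/2}G\,\mathbf 1_{I_j}.
\end{equation}
The second bound also holds for $j=J_m$, where $Z_1=Z_0$. Indeed, then $E_*^{1/6}\lesssim2^{j/2}$, and $\tau_0$ may be replaced by $\tau_1$. This replacement is trivial if $t\ge1/8$, which covers $J_m=0$, and it follows from (iii) otherwise.

Next,
\begin{equation}\label{eq:ints}
E_*^{-1/2}\int_{I_j}G\lesssim4^{-j},\qquad E_*^{-1/2}\int_{I_j}\beta^2G\lesssim2^{-j}.
\end{equation}
The first bound is clear for $j=0$ and follows from (iii) for $j\geq1$. For the second, only the region $x^2\asymp E_k$ needs attention. An interval $I$ in that region has $\int_Idx/p_k\lesssim(|I|/\sqrt{E_k})^{1/2}$, and on it $(E_k/E_*)^{1/2}G\lesssim1$. If $j\ge1$, this region meets $I_j$ only when $E_k\asymp E$. This proves \eqref{eq:ints}.

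The bounds on $|Z_a|$ follow from \eqref{eq:Z}, (i) and (ii). The bounds on $\E Z_a^2=\int(v_nZ_a)^2/v_n$ follow from \eqref{eq:Z}, (ii) and \eqref{eq:ints}. By Cauchy--Schwarz,
\[
\E|Z_0|\lesssim\tau_02^{j/2}(4^{-j}2^{-j})^{1/2}=\tau_02^{-j}.
\]
For $j\ge1$, (iii) lets us replace $\tau_0$ by $\tau_1$ in this estimate, and $\E Z_1=\E Z_0$. For $j=0$, \eqref{eq:Z} and \eqref{eq:ints} give $\E|Z_1|\lesssim\tau_1$ directly. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}
For $\nu\in\Lambda$ and $j\in\N_0^d$ we choose $a\in\{0,1\}^d$ with $|a|=r$. In case (a), $a$ marks $r$ smallest entries of $j$. In case (b), it marks one largest entry of $\nu$. Put $\lambda=r/d$ in case (a) and $\lambda=1$ in case (b). Then $a\cdot j\le\lambda|j|$.

For $\mu\in\Lambda$ and $t_k=E_{\mu_k}/E_{\nu_k}$ we claim that
\begin{equation}\label{eq:wt}
\frac{w_\nu}{w_\mu}\prod_k\tau_{a_k}(t_k)\lesssim1 .
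\end{equation}
For $w^\star$ this follows from $\tau_a(t)\le t^{1/4}$. For $w\equiv1$ and $r=0$ it follows from $\tau_0\le1$. In case (b), the marked index has $t_k\lesssim(1+|\mu|)/(1+|\nu|)$, and we use $\tau_1(t)\le t^{1/2}$ and $\tau_0\le1$.

For an integer $J$ define
\[
\cD_\nu=\sum_{|j|\le J}\ \bigotimes_{k=1}^dD^{a_k}_{\nu_k,j_k}.
\]
This is a differential operator of order at most $r$. Hence there is a matrix $\mathbf Y$ with
\[
(\mathbf Y\bPhi_r)_{\nu\mu}=\frac1N\sum_{i=1}^N\cD_\nu h_\mu(z^{(i)}).
\]
Let $X=(w_\nu/w_\mu)\,\cD_\nu h_\mu(z)$ for one sample point $z$. The coordinates of $z$ are independent. By \eqref{eq:unbiased}, summing over all $j\in\N_0^d$ would give the mean $\delta_{\nu\mu}$. Lemma \ref{le:1d} and \eqref{eq:wt} therefore give
\[
|\E X-\delta_{\nu\mu}|\lesssim\sum_{|j|>J}2^{-|j|}\lesssim(J+1)^{d-1}2^{-J}.
\]
We can make this at most $1/(8s)$ with $2^J\lesssim sL^{d-1}$ and $J\lesssim L$. The sum defining $\cD_\nu$ then has $O(L^d)$ terms. By the same lemma and the triangle inequality,
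\begin{align*}
\E X^2&\lesssim L^{3d}\,2^{\lambda J}\lesssim s^\lambda L^{4d},\\
|X|&\lesssim L^{2d}\,2^{(1/2+\lambda)J}n^{(d-r)/6}\lesssim s^{1/2+\lambda}n^{(d-r)/6}L^{4d}.
\end{align*}
By Bernstein's inequality and a union bound over the $M^2$ pairs $(\nu,\mu)$, all empirical means are within $1/(8s)$ of their expectations with probability at least $1-\eta$, provided that
\[
N\ge C\big(s^{2+\lambda}+s^{3/2+\lambda}n^{(d-r)/6}\big)L^{4d}\log(n/\eta).
\]
Then \eqref{eq:JN} holds, and Lemma \ref{le:JN} applies. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}
We take a sparse function concentrated near a turning point. We reproduce its data with bumps of small $\ell_1$ norm, truncate the bumps to a polynomial, and then remove the tiny remaining error exactly.

Throughout, $n$ is large, and $C$ denotes constants that do not depend on $C_*$. For a Schwartz function $F$ write $\|F\|_A=\sum_\nu|\langle F,h_\nu\rangle|$. This norm is multiplicative on tensor products. Set
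\[
R=\kappa\sqrt n,\qquad\ell=\lceil n^{1/6}L^{-10}\rceil,\qquad K=\lceil\ell L^2\rceil,\qquad\delta_*=n^{-1/3},
\]
where $\kappa=\kappa(d)>0$ is small and is fixed in Step 4. The hypotheses on $r$ and $s$ imply
\begin{equation}\label{eq:range}
\cN_r\le2n^{d/6},\qquad \cN_r\le2n^{(d-q)/6}s^{3/2+q/d}\quad\text{for }0\le q\le\min(r,d-1).
\end{equation}
To see this, note that $s^3\le n^{1/6}$, that the last expression decreases in $q$, and that $\cN_d\le2s^3$. In particular $N\le2n^{d/6}L^{-C_*}$, so $N<\binom{\ell+d}{d}$ when $C_*>10d$.

\medskip
\noindent\emph{Step 1. The sparse function.}
Let $\omega\ge1$ be the largest integer with $(2(r+2)(\omega-1)+1)^d\le s$, so that $\omega\asymp s^{1/d}$. Let $\cM$ be the set of integers in $[R^2/16,R^2/8]$. For $m\in\cM$ put
\[
g_m=q_mh_m,\qquad q_m(x)=\Big(\omega^{-1}U_{\omega-1}\big(x/\sqrt{E_m}\big)\Big)^{r+2},
\]
where $U_{\omega-1}(\cos\vartheta)=\sin(\omega\vartheta)/\sin\vartheta$ is the Chebyshev polynomial of the second kind. By the three-term recurrence, $g_m$ is a combination of the $h_k$ with $|k-m|\le(r+2)(\omega-1)$. These satisfy $\sup|h_k|\lesssim n^{-1/12}$. Since $q_m(\sqrt{E_m})=1$, Lemma \ref{le:env} gives $\|g_m\|_A\gtrsim1$.

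We claim that, for $a\le r$,
\begin{equation}\label{eq:g}
|g_m^{(a)}|\lesssim p_m^{a-1/2}\big(1+\omega p_m/\sqrt n\big)^{-(r+2)}e^{-\gamma\Theta_m/2}.
\end{equation}
For complex $y=\cos\vartheta$ we have
\[
\omega^{-1}|U_{\omega-1}(y)|\le\min\big(1,\ \omega^{-1}|1-y^2|^{-1/2}\big)e^{\omega|\operatorname{Im}\vartheta|}.
\]
If $|y-x/\sqrt{E_m}|\le\omega^{-2}$, then $|\operatorname{Im}\vartheta|\lesssim\omega^{-1}+(x^2/E_m-1)_+^{1/2}$, and the minimum is $O((1+\omega p_m(x)/\sqrt n)^{-1})$. Cauchy's estimate on this disc gives
\[
|q_m^{(b)}(x)|\lesssim(\omega^2/\sqrt n)^b\big(1+\omega p_m/\sqrt n\big)^{-(r+2)}\exp\big(C\omega(x^2/E_m-1)_+^{1/2}\big).
\]
Since $\omega\le n^{1/18}$, we have $\omega^2/\sqrt n\le1\le p_m$, and the exponent is at most $\gamma\Theta_m/2+C$. Leibniz's rule and \eqref{eq:env} now give \eqref{eq:g}.

For $|x|>R$, \eqref{eq:g} gives $|g_m^{(a)}(x)|\le e^{-cn}$. For any fixed $x$ we can also average \eqref{eq:g} over $m$. We have $p_m^2\asymp|E_m-x^2|+n^{1/3}$, and the $E_m$ are equally spaced. Comparison with $n^{-1}\int_0^\infty y^{a/2-1/4}(1+\omega\sqrt{y/n})^{-(r+2)}dy$, and with the analogous integral for the square, yields
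\begin{equation}\label{eq:avg}
\frac1{|\cM|}\sum_{m\in\cM}|g_m^{(a)}(x)|\lesssim n^{a/2-1/4}\omega^{-a-3/2},\qquad
\frac1{|\cM|}\sum_{m\in\cM}|g_m'(x)|^2\lesssim n^{1/2}\omega^{-3}.
\end{equation}
The second bound is needed only for $r\ge1$.

For $\mathbf m\in\cM^d$ let $F=\prod_kg_{m_k}(x_k)$, and let $c$ be its coefficient vector. Then $c$ is $s$-sparse and $\|c\|_1\gtrsim1$. It is supported where all $\nu_k\gtrsim n$ and, for small $\kappa$, where $|\nu|\le n/20$.

\medskip
\noindent\emph{Step 2. The bumps.}
Put
\[
\delta_i=\min\Big(n^{-1/6},\ \tfrac13\min_{i'\ne i}|z^{(i)}-z^{(i')}|_\infty\Big).
\]
Since $v\le B$, we have $\mathbb P(\delta_i<\delta\mid z^{(i)})\lesssim N\delta^d$ for $\delta\le n^{-1/6}$. Together with $N\le n^{d/6}$ and Jensen's inequality, this gives
\begin{equation}\label{eq:delta}
\E\big[\delta_i^{-q/2}\mid z^{(i)}\big]\lesssim n^{q/12}\qquad(0\le q\le d).
\end{equation}
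Also, all $\delta_i\ge\delta_*$ except with probability $O(N^2\delta_*^d)=O(L^{-2C_*})$. We construct the bumps on this event.

We use a standard cutoff \cite[\S\S1.3--1.4]{Ho}. Take a fixed smooth function with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$. Convolve it $2K$ times with the uniform density on $[-\frac1{16K},\frac1{16K}]$. The result $\chi$ equals $1$ near $0$ and is supported in $[-1,1]$. It satisfies $|\chi'|+|\chi''|\lesssim1$ and $|\chi^{(b)}|\le(16K)^b$ for $b\le2K$.

Let $H_k=-\partial_k^2+x_k^2$. For real $e_k$ and $\Delta_k\ge1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:A}
\|\Psi\|_A\lesssim\prod_k\Delta_k^{1/2}\ \Big\|\prod_k\Big(1+\ii\,\frac{H_k-e_k}{\Delta_k}\Big)\Psi\Big\|_{L^2},
\end{equation}
because $\sum_m(1+(E_m-e_k)^2/\Delta_k^2)^{-1}\lesssim\Delta_k$.

In one variable, consider $\phi(x)=\chi((x-z)/\delta)e^{\ii\xi(x-z)}$ with $|z|\le R$ and $\delta\le n^{-1/6}$. On its support $|x^2-z^2|\lesssim\sqrt n\,\delta\le\delta^{-2}$. Hence
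\begin{equation}\label{eq:Hphi}
|(H_1-z^2-\xi^2)\phi|\lesssim\delta^{-2}+|\xi|/\delta ,
\end{equation}
and \eqref{eq:A} gives $\|\phi\|_A\lesssim\delta^{-1/2}+|\xi|^{1/2}$.

Fix $i$ with $|z^{(i)}|_\infty\le R$, and let $z$ be one coordinate of $z^{(i)}$. Put $\xi_l=((l+2)R^2-z^2)^{1/2}$ for $0\le l\le r$, and define
\[
\phi_0(x)=\chi\Big(\frac{x-z}{\delta_i}\Big),\qquad
\phi_a(x)=\chi\Big(\frac{x-z}{\delta_*}\Big)\sum_{l=0}^rb_{a,l}\,e^{\ii\xi_l(x-z)}\quad(1\le a\le r).
\]
We choose the $b_{a,l}$ so that $\phi_a^{(a')}(z)=\delta_{aa'}$ for $0\le a'\le r$. The numbers $\xi_l/R$ are bounded and uniformly separated, so this Vandermonde system gives $|b_{a,l}|\lesssim R^{-a}$. Therefore
\[
\|\phi_0\|_A\lesssim\delta_i^{-1/2},\qquad\|\phi_a\|_A\lesssim n^{1/4-a/2}\quad(a\geq1).
\]
For $|\alpha|\le r$, let $B_{i,\alpha}$ be the tensor product of the functions $\phi_{\alpha_k}$ built from the coordinates of $z^{(i)}$. Put
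\[
\cB=\operatorname{Re}\sum_{i:\,|z^{(i)}|_\infty\le R}\ \sum_{|\alpha|\le r}\partial^\alpha F(z^{(i)})\,B_{i,\alpha}.
\]
Bumps at different points have disjoint supports, and no bump reaches another sample point. So $\cB$ has the same $r$-jet as $F$ at the sample points in $[-R,R]^d$, and it vanishes near all the others.

\medskip
\noindent\emph{Step 3. The cost of the bumps.}
Let $q(\alpha)$ be the number of nonzero entries of $\alpha$. The value $q(\alpha)=d$ occurs only for $r=d$ and $\alpha=\mathbf 1=(1,\dots,1)$. For this $\alpha$ we improve on the triangle inequality.

Expand $\sum_iy_iB_{i,\mathbf 1}$ according to the frequency labels $(l_1,\dots,l_d)$. For fixed labels, $e_k=(l_k+2)R^2$ does not depend on $i$. Apply \eqref{eq:A} with these $e_k$ and with $\Delta_k=\sqrt n/\delta_*$. By \eqref{eq:Hphi} and the disjointness of the supports,
\[
\Big\|\sum_iy_iB_{i,\mathbf 1}\Big\|_A\lesssim(\sqrt n/\delta_*)^{d/2}R^{-d}\delta_*^{d/2}\|y\|_2\lesssim n^{-d/4}\|y\|_2 .
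\]
Thus $\|\cB\|_A\lesssim X$, where
\[
X=\sum_{i=1}^N\sum_{\substack{|\alpha|\le r\\ q(\alpha)<d}}|\partial^\alpha F(z^{(i)})|\,\delta_i^{-(d-q(\alpha))/2}\,n^{q(\alpha)/4-|\alpha|/2}
+n^{-d/4}\Big(\sum_{i=1}^N|\partial^{\mathbf 1}F(z^{(i)})|^2\Big)^{1/2}.
\]
The last term is present only if $r=d$.

Take the expectation of $X$ over the sample and over a uniformly random $\mathbf m\in\cM^d$. By \eqref{eq:avg}, \eqref{eq:delta} and $|\alpha|\ge q(\alpha)$,
\[
\E X\lesssim\sum_{q\le\min(r,d-1)}\frac{N}{n^{(d-q)/6}s^{3/2+q/d}}+\mathbf 1_{r=d}\Big(\frac N{s^3}\Big)^{1/2}\lesssim L^{-C_*/2},
\]
where the last step uses \eqref{eq:range}. Fix an $\mathbf m$ for which the expectation over the sample obeys this bound. This fixes $c$. If $C_*\ge8$, Markov's inequality shows that
\begin{equation}\label{eq:cost}
\|\cB\|_A\lesssim L^{-2}
\end{equation}
except with probability $O(L^{-2})$.

\medskip
\noindent\emph{Step 4. Truncation.}
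The function $\cB$ is supported in $[-2R,2R]^d$. Since $16K/\delta_*\le R$, it satisfies $|\partial^\alpha\cB|\le n^C(C_1R)^{|\alpha|}$ for $|\alpha|\le2K$, where $C_1$ depends on $d$ but not on $\kappa$.

Let $H=\sum_kH_k$. Up to signs, $H^K$ is a sum of $(2d)^K$ products of $2K$ factors $x_k$ or $\partial_k$. Expand each product, applied to $\cB$, by Leibniz's rule. A factor $x_k$ costs at most $2R$. A factor $\partial_k$ falls either on $\cB$ or on one of at most $2K$ coordinate factors, so it costs at most $C_1R+K/R\le(C_1+1)R$. Hence
\[
\|H^K\cB\|_{L^2}\le n^C(C_2R^2)^K,
\]
with $C_2$ independent of $\kappa$. We fix $\kappa$ so small that $C_2R^2\le n/(10e)$.

Let $\Pi$ be the orthogonal projection onto the $h_\nu$ with $|\nu|\le n/20$. The remaining $h_\nu$ have eigenvalue $2|\nu|+d\ge n/10$ under $H$, and $\sup|\partial^\alpha h_\nu|\lesssim(2|\nu|+d)^{|\alpha|/2}$. Cauchy--Schwarz gives
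\[
\sup|\partial^\alpha(\cB-\Pi\cB)|\le n^Ce^{-K}\qquad(|\alpha|\le r).
\]
Write $F-\Pi\cB=f_1\sqrt\rho$. Then $f_1$ is a polynomial of degree at most $n/20$ with $\|f_1\|_{L^2(\rho)}\le n^C$. At sample points outside $[-R,R]^d$, the jet of $F$ is at most $n^Ce^{-cn}$ by Step 1. Combining this with Step 2,
\begin{equation}\label{eq:small}
|\partial^\alpha(f_1\sqrt\rho)(z^{(i)})|\le n^Ce^{-K}\qquad\text{for all $i$ and }|\alpha|\le r .
\end{equation}

\medskip
\noindent\emph{Step 5. Exact correction.}
Let $V=[-n^{d+2},n^{d+2}]^d$. By the moment condition, all points lie in $V$ except with probability $O(1/n)$. Since $N<\binom{\ell+d}d$, we can choose, as a measurable function of the points other than $z^{(i)}$, a polynomial $Q_i$ of degree at most $\ell$ that vanishes at those points and has $\max_V|Q_i|=1$.

The Remez inequality of \cite{BG} states that
\[
\max_V|Q|\le(4d\,|V|/|S|)^\ell\sup_S|Q|
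\]
for every polynomial $Q$ of degree at most $\ell$ and every $S\subset V$ of positive measure. Hence $\{x\in V:|Q_i(x)|\le n^{-C_3\ell}\}$ has measure at most $4d|V|n^{-C_3}$. The point $z^{(i)}$ is independent of $Q_i$, and $v\le B$. So for a suitable $C_3$, except with probability $O(1/n)$,
\[
|Q_i(z^{(i)})|\ge n^{-C_3\ell}\qquad\text{for all }i .
\]
Since $|Q_i|\le1$ on the unit cube, the absolute values of its coefficients sum to at most $C^\ell$.

Fix $i$, and write $z=z^{(i)}$ and $k=\lfloor\min(|z|^2,n/2)\rfloor$. Let $Y_i$ be the polynomial $(x\cdot z)^k$, normalized in $L^2(\rho)$. Since $\Gamma(k+\frac12)\lesssim(k/e)^k$,
\[
Y_i(z)\gtrsim(e|z|^2/k)^{k/2},\qquad|\partial^\alpha Y_i(z)|\le n^CY_i(z)\quad(|\alpha|\le r),
\]
with $Y_i=1$ if $k=0$. We claim that
\begin{equation}\label{eq:rel}
|\partial^\alpha f_1(z)|\le n^Ce^{-K}Y_i(z)\qquad(|\alpha|\le r).
\end{equation}
If $|z|^2\le n/2$, then $Y_i(z)\gtrsim e^{|z|^2/2}$, and the claim follows from \eqref{eq:small}. Otherwise let $u=2|z|^2/n>1$. Mehler's formula reads
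\[
\sum_\nu\lambda^{|\nu|}\psi_\nu(z)^2=(1-\lambda^2)^{-d/2}e^{2\lambda|z|^2/(1+\lambda)}.
\]
With $\lambda=1/(20u)$, it shows that every polynomial $g$ of degree at most $n/20$ satisfies
\[
g(z)^2\lesssim(20eu)^{n/20}\|g\|_{L^2(\rho)}^2 .
\]
We apply this to $g=\partial^\alpha f_1$, whose norm is at most $n^C$. On the other hand $Y_i(z)^2\gtrsim(eu)^{\lfloor n/2\rfloor}$. Since $\log(20e)<4$, we get $|\partial^\alpha f_1(z)|\le n^Ce^{-0.15n}Y_i(z)$, which proves \eqref{eq:rel}.

Let $T_i$ be the Taylor polynomial of degree $r$ of $f_1/(Q_i^{r+1}Y_i)$ at $z^{(i)}$. By the preceding estimates, its coefficients in the monomial basis are at most $n^{C\ell}e^{-K}$. Put
\[
f_2=\sum_{i=1}^NQ_i^{r+1}\,Y_i\,T_i .
\]
The $i$th term has the $r$-jet of $f_1$ at $z^{(i)}$, and zero $r$-jet at the other points. So $f_2$ and $f_1$ have the same data. The degree of $f_2$ is at most $(r+1)\ell+n/2+r\le n$. Multiplication by a coordinate has $L^2(\rho)$ operator norm $O(\sqrt n)$ on polynomials of degree at most $n$. Therefore
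\[
\|f_2\|_{L^2(\rho)}\le n^{C\ell}e^{-K}\le e^{-K/2}.
\]

\medskip
\noindent\emph{Step 6. Conclusion.}
Let $c'\in\R^\Lambda$ be the coefficient vector of $\Pi\cB+f_2\sqrt\rho$. This function has the same data as $\Pi\cB+f_1\sqrt\rho=F$, so $\bPhi_rc'=\bPhi_rc$. By \eqref{eq:cost},
\[
\|c'\|_1\le\|\cB\|_A+\sqrt M\,e^{-K/2}\lesssim L^{-2}\|c\|_1 .
\]
All entries of the indices in the support of $c$ are $\gtrsim n$. Admissibility of $w$ therefore gives $w_\mu\lesssim w_\nu$ for $\mu\in\Lambda$ and $\nu\in\operatorname{supp}c$. This proves \eqref{eq:fake} for large $n$. The exceptional events have total probability $O(L^{-2})$, which is at most $1/L$.

Finally, suppose that $\Delta$ satisfies the stated bound. Then $\Delta(\bPhi_rc')=\Delta(\bPhi_rc)=c$, because $c$ is $s$-sparse. Hence
\[
(1-1/L)\|c\|_w\le\|c-c'\|_w\le C_0\,\sigma_s(c')_w\le C_0\|c\|_w/L ,
\]
so $C_0\ge L-1$. \qed

\end{document}
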